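# Randomized Utility Design with Defective Agents: A Fourth-Root Law for Submodular Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**
When up to $m$ unidentified agents in a multi-agent system are defective, the best local utility rules in covering problems guarantee a fraction of order $1/m$ of the welfare that the working agents could achieve. In this work, we ask how much of this loss is unavoidable. We consider monotone submodular welfare, allow the design to use every agent's action set, and let the agents randomize, with the defective agents fixed before the actions are drawn. We show that the best possible guarantee on expected welfare is $m^{-1/4+o(1)}$. It is attained at every equilibrium of a potential game in which agents randomize independently, and no centralized planner can do better over the class of submodular problems. The same game can also guarantee nearly half of the optimum when no agent is defective. This level of robustness is computationally costly: with polynomially many evaluations of the welfare function, the best guarantee is $m^{-1/3}$ up to logarithmic factors.

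**Keywords** Price of anarchy · Utility design · Submodular welfare · Defective agents · Randomization

## 1 Introduction

Large engineered systems often leave decisions to their individual components. Utility design coordinates these decisions by giving each agent an objective, chosen so that the equilibria of the resulting game have high welfare. When every agent works as intended, the approach is well understood. Equilibria can be made to achieve half of the optimum for any monotone submodular welfare [19] and a fraction $1-1/e$ in covering problems [10], and optimal local utility rules can be computed by linear programming [14].

These guarantees deteriorate when some agents appear to participate but contribute nothing. Ferguson and Marden [6] study covering problems with $m$ such agents and compare the equilibrium welfare with the optimum of the working agents. Their optimal local rule has a price of anarchy of order $1/m$, and they show that improving robustness costs nominal performance. It is not clear from these results whether the loss is caused by the defective agents or by the restricted form of the design. In this work, we determine the order of the loss that no design can avoid.

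Previous work has considered several related forms of failure. The authors of [11, 16] study agents that cannot observe one another, and [12] shows that randomization can balance nominal performance against such communication failures. Resilient submodular maximization [5, 13, 18] seeks the largest value that survives a worst-case removal, whereas the benchmark used here and in [6] changes with the set of survivors. Two works are closer to ours. Awerbuch et al. [2] assign clients to servers without knowing which clients are active. They prove that a polynomial loss is necessary and give bounds that are tight in terms of the optimal throughput. Fujii [9] considers $n$ players with correlated private types and submodular welfare, and shows that the best strategies achieve a fraction $\Theta(1/\sqrt n)$ of the full-information optimum in the worst case. With the types "working" and "defective," this gives a guarantee of order $1/\sqrt n$ in our setting, which is the best earlier guarantee in terms of $n$ that we know of.

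Our results show that the correct exponent is $1/4$. Throughout, the welfare is monotone submodular, the design may use all of the action sets, and the defective agents are fixed before random actions are drawn. In Sect. 3, we give a utility design whose equilibria come within a factor of almost two of any centralized randomized plan. In Sect. 4, we characterize what such plans can achieve. Theorem 2, our main result, shows that the optimal guarantee is $m^{-1/4+o(1)}$, regardless of the total number of agents. Theorem 3 shows that the exponent becomes $1/3$ when only polynomially many welfare evaluations are allowed. The guarantees apply to all resource allocation problems with concave welfare, including covering problems. The matching impossibility results use general submodular functions.

## 2 Preliminaries

Consider a set of agents $N=\{1,\dots,n\}$, where agent $i$ has a finite, nonempty action set $\mathcal A_i$. We label actions by their owners, so that these sets are disjoint, and write $E=\bigcup_i\mathcal A_i$ and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. The system welfare is a function $W:2^E\to\mathbb R_{\ge0}$, with marginal values $W(S\mid T)=W(S\cup T)-W(T)$. We assume that $W$ is *monotone submodular*, by which we mean that $W(\emptyset)=0$ and
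$$W(S\mid T)\ge W(S\mid T')\ge0\qquad\text{whenever }T\subseteq T'.$$
A *problem* is a tuple $G=(N,\mathcal A,W)$ in which $W$ is not identically zero. An important example is resource allocation, where each action selects a set of resources and $W(S)=\sum_r w_r(|S|_r)$. Here $|S|_r$ counts the actions in $S$ that use resource $r$, and each $w_r$ is concave and non-decreasing with $w_r(0)=0$. Covering problems are the case $w_r(k)=w_r(1)\min\{k,1\}$.

Only the agents in an unknown set $H\subseteq N$ work, and the others are *defective*. A joint action $a\in\mathcal A$ yields welfare $W(a_H)$, where $a_H=\{a_i:i\in H\}$. We compare this with
$$\mathrm{OPT}(H)=\max_{a\in\mathcal A}W(a_H).$$
A defective agent may present any action set, and it chooses from that set like any other agent. In particular, a stubborn agent in the sense of [6] is a defective agent with a single action. When at most $m$ agents are defective, the relevant working sets are
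$$\mathcal H_m=\{H\subseteq N:\ |N\setminus H|\le m,\ \mathrm{OPT}(H)>0\}.$$

For a distribution $\sigma$ over joint actions, we define the efficiency at $H$ and the *robust efficiency* by
$$\mathrm{Eff}_H(\sigma)=\frac{\mathbb E_{a\sim\sigma}W(a_H)}{\mathrm{OPT}(H)},\qquad \mathrm{Eff}^m(\sigma)=\min_{H\in\mathcal H_m}\mathrm{Eff}_H(\sigma).\tag{1}$$
Thus the set $H$ may depend on $\sigma$, but not on the actions that are drawn. The best guarantee in a given problem, and its worst case over all problems, are
$$\alpha_m(G)=\max_\sigma \mathrm{Eff}^m(\sigma),\qquad \alpha_m=\inf_G\alpha_m(G).\tag{2}$$
No coordination method that is unaware of $H$, whether centralized or distributed, can guarantee more than $\alpha_m$.

To see why we allow randomization, let $k=\lfloor\sqrt m\rfloor$ and suppose that each of $k^2$ agents covers one of $k$ resources of unit value. Every joint action places some $k$ agents on the same resource. If exactly those agents work, the efficiency is $1/k$. Deterministic behavior therefore cannot guarantee more than $1/\lfloor\sqrt m\rfloor$.

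## 3 Randomized Utility Design

The distributions in (2) may require a planner who correlates the agents' actions. We first show that a game can nearly reproduce their performance. Each agent chooses a lottery $x_i\in\Delta(\mathcal A_i)$ and draws its action independently, and we identify $x=(x_1,\dots,x_n)$ with the product distribution.

The operator selects a target $\tau_H>0$ for each $H\in\mathcal H_m$. We call the targets *attainable* if some distribution $\sigma$ satisfies $\mathrm{Eff}_H(\sigma)\ge\tau_H$ for all $H\in\mathcal H_m$. Given $\varepsilon>0$, every agent is assigned the utility
$$U_i(x)=\Phi(x)=-\sum_{H\in\mathcal H_m}\exp\Big(-\eta\,\frac{\mathrm{Eff}_H(x)}{\tau_H}\Big),\qquad \eta=\frac{\ln(1+|\mathcal H_m|)}{\varepsilon}.\tag{3}$$
This defines a potential game. A Nash equilibrium is a profile $x$ at which no agent can increase its utility by changing its lottery.

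**Proposition 1** *For any problem and any attainable targets, the game defined by* (3) *has a Nash equilibrium, and every Nash equilibrium $x$ satisfies*
$$\mathrm{Eff}_H(x)\ge\big(\tfrac12-\varepsilon\big)\tau_H\qquad\forall H\in\mathcal H_m.$$

The proof, given in Appendix A, combines exponential weighting [8] with the argument of Vetta [19]. We define the robust price of anarchy $\mathrm{PoA}^m(G)$ and the nominal price of anarchy $\mathrm{PoA}^0(G)$ as the smallest values of $\mathrm{Eff}^m(x)$ and $\mathrm{Eff}_N(x)$ over the equilibria. Setting every target to $\alpha_m(G)$ gives
$$\big(\tfrac12-\varepsilon\big)\alpha_m(G)\le \mathrm{PoA}^m(G)\le\alpha_m(G).$$
Up to a constant factor, the limit of robust utility design is therefore $\alpha_m$. Note that (3) uses more information than a local rule and may have exponentially many terms. We return to computation in Sect. 4.3.

## 4 Limits of Robust Design

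### 4.1 The Optimal Guarantee

Theorem 2 determines the rate at which defective agents degrade the best possible design.

**Theorem 2** *There is an absolute constant $C$ such that, for every $m\ge2$, the optimal guarantee over problems with monotone submodular welfare satisfies*
$$\underline\alpha_m:=\frac{1}{400\,m^{1/4}\log_2^2(16m)}\ \le\ \alpha_m\ \le\ \frac{2^{C\sqrt{\log_2 m}}}{m^{1/4}}.\tag{4}$$
*The upper bound holds even when each action selects one resource and the welfare is the rank of the selected resources in a matroid.*

The proof is given in Appendix B. The constants have not been optimized, and the interest of (4) lies in its exponent.

The fourth root arises as follows. Suppose that in each failure scenario, $t$ working agents could each add one unit of welfare, but no joint action earns more than $t/\gamma$ on average. Sample about $\gamma/8$ scenarios and pool a typical action of each of their agents. The pool has little value compared with $t$, and this forces a typical agent to have on the order of $\gamma$ options that are not redundant with it. On the other hand, two scenarios rarely share many agents, since otherwise the optimum of one would perform well in the other. If there are few agents in total, the sampled scenarios must therefore meet a new scenario in many scattered places. Submodularity then makes the options of the new scenario's agents redundant with the pool. The two conclusions conflict unless there are on the order of $\gamma^4$ agents.

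### 4.2 Nominal and Robust Performance

The optimal exponent can be obtained while keeping a constant nominal guarantee.

**Corollary 1** *Let $m\ge2$ and $\varepsilon\in(0,1/4]$. In every problem, the design* (3) *with $\tau_N=1-\varepsilon$ and $\tau_H=\varepsilon\underline\alpha_m$ for $H\ne N$ satisfies*
$$\mathrm{PoA}^0(G)\ge\tfrac12-2\varepsilon\qquad\text{and}\qquad \mathrm{PoA}^m(G)\ge\tfrac{\varepsilon}{4}\,\underline\alpha_m.$$

Indeed, the targets are attained by playing a nominal optimum with probability $1-\varepsilon$ and a distribution from Theorem 2 otherwise, so Proposition 1 applies.

Theorem 2 also bears on the two settings discussed in Sect. 1. Consider the client-server problem of [2] with $n$ clients and a graph known in advance. Taking $m=n$ and applying Proposition 1 gives independent server choices that are $O(n^{1/4}\log^2n)$-competitive in expectation for every set of active clients.

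In the Bayesian games of [9], regard each pair of a player and a type as an agent, and let $H$ be the set of realized pairs. If there are $s$ pairs, Theorem 2 with $m=s$ shows that, under any prior, some strategy profile achieves a fraction $\underline\alpha_s$ of the full-information optimum. With a bounded number of types per player, this improves $\Omega(n^{-1/2})$ to $\Omega(n^{-1/4}/\log^2n)$.

### 4.3 Tractable Designs

We now ask what can be guaranteed when $W$ is available through evaluations and computation is limited. We assume that the values of $W$ are rational numbers of polynomial length.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following statements hold for every $m\ge2$ and monotone submodular welfare:*

(i) *There is an algorithm that uses polynomial time and polynomially many evaluations of $W$, and computes independent lotteries $x$ with*
$$\mathrm{Eff}^m(x)\ge \frac{c}{m^{1/3}\log_2^3m}.$$

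(ii) *Let $Q\ge1$. Suppose that a randomized algorithm outputs a joint action after at most $Q$ evaluations of $W$ on every problem with at most $m$ agents and at most $m^{4/3}$ actions in total. Then on one such problem, its robust efficiency is at most*
$$\frac{C\ln(Qm)}{m^{1/3}}.$$

The proof is given in Appendix C. Statement (ii) applies to any combination of a utility design and a learning rule, provided that all of its welfare evaluations are counted. Reaching the guarantee of Theorem 2 therefore requires $\exp(m^{1/12-o(1)})$ evaluations in the worst case. Statement (i) shows that efficient randomization still beats every deterministic method by a polynomial factor in the worst case.

## 5 Conclusion

This work identifies the loss that $m$ defective agents impose on a system with monotone submodular welfare, when the action sets are known and failures do not depend on the agents' random draws. The best guarantee is $m^{-1/4+o(1)}$, and it can be realized through utility design. With polynomially many welfare evaluations, it is $m^{-1/3}$ up to logarithmic factors. Both guarantees apply to covering problems, but we have not shown that they are tight in that subclass, and its exact exponent remains open.

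## Appendix A: Proof of Proposition 1

A maximizer of $\Phi$ exists by compactness and is an equilibrium. Let $x$ be any equilibrium, put $y_H=\mathrm{Eff}_H(x)/\tau_H$, and let $\lambda$ be the probability vector with $\lambda_H\propto e^{-\eta y_H}$. The function
$$\overline W(S)=\sum_{H\in\mathcal H_m}\frac{\lambda_H}{\tau_H\mathrm{OPT}(H)}\,W\Big(S\cap\bigcup_{i\in H}\mathcal A_i\Big)$$
is monotone submodular. Since the targets are attainable, some joint action $o$ has $\overline W(o)\ge1$.

Let $a\sim x$. Each $\mathrm{Eff}_H$ is affine in $x_i$. The derivative of $\Phi$ as $x_i$ moves toward $o_i$ is therefore a positive multiple of $\mathbb E[\overline W(o_i\mid a_{-i})-\overline W(a_i\mid a_{-i})]$, and at an equilibrium it is non-positive. By monotonicity and submodularity,
$$1\le\overline W(o)\le\mathbb E\Big[\overline W(a)+\sum_i\overline W(o_i\mid a_{-i})\Big]\le\mathbb E\Big[\overline W(a)+\sum_i\overline W(a_i\mid a_{-i})\Big]\le2\,\mathbb E\overline W(a).$$
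Thus $\sum_H\lambda_Hy_H\ge1/2$. With $y^*=\min_Hy_H$, we have $\lambda_H\le e^{-\eta(y_H-y^*)}$, and so
$$\frac12\le\sum_H\lambda_Hy_H\le y^*+\frac1\eta\sum_H\lambda_H\ln\frac1{\lambda_H}\le y^*+\frac{\ln|\mathcal H_m|}{\eta}\le y^*+\varepsilon.\qquad\square$$

## Appendix B: Proof of Theorem 2

We begin with three lemmas. The first records standard facts. For a monotone submodular function $f$ and an ordered set $S$, the *contribution* $c_e$ of $e\in S$ is its marginal value given the earlier elements. For $\theta>0$, the *capped function* is
$$f_\theta(S)=\min_{T\subseteq S}\{f(T)+\theta|S\setminus T|\}.$$

**Lemma 1** *With this notation:*

(i) *We have $f(S)=\sum_{e\in S}c_e$, and $f(T)\ge\sum_{e\in T}c_e$ for $T\subseteq S$. In particular, a random subset that contains each element of $S$ with probability at least $p$ has expected value at least $pf(S)$.*

(ii) *The function $f_\theta$ is monotone submodular, with $f_\theta\le f$ and $f_\theta(\{e\})\le\theta$. Moreover, $f_\theta(T)\ge\sum_{e\in T}\min\{c_e,\theta\}$ for $T\subseteq S$.*

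*Proof* Statement (i) follows by telescoping and submodularity. For (ii), monotonicity of $f$ allows the minimum to be taken over all subsets $T$ of the ground set. The minimized expression is then monotone in $S$ and jointly submodular in $(S,T)$, so its minimum over $T$ is monotone submodular. The remaining claims follow from the definition and (i). $\square$

The next lemma is the source of the exponent.

**Lemma 2** *Let $f$ be monotone submodular on the actions of at most $s$ agents, with $f(\{e\})\le1$ for every action $e$. Let $(T,o)$ be a random scenario, consisting of a set $T$ of exactly $t\ge1$ agents and an action $o_i$ for each $i\in T$. Suppose that $f(o_K)=|K|$ for all $K\subseteq T$. Then*
$$\rho:=\max_a\mathbb Ef(a_T)\ge\frac{t}{40\,s^{1/4}}.$$

*Proof* We will repeatedly use that any random joint action independent of $T$ has expected value at most $\rho$. Unspecified actions may be chosen arbitrarily.

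Let $\pi_i=\mathbb P[i\in T]$, and discard the agents with $\pi_i=0$. Playing the actions of an independent scenario $(T',o')$ gives
$$\rho\ge\mathbb E|T\cap T'|=\sum_i\pi_i^2\ge t^2/s.$$
Put $\gamma=t/\rho$. We may assume that $\gamma\ge40$. Define
$$k=\lfloor\gamma/8\rfloor\ge\frac\gamma{10},\qquad \pi=\frac t{4s},\qquad b=32\rho,\qquad p=\frac{\pi t}{b}=\frac{t^2}{128s\rho}\le\frac1{128}.$$

Draw further independent scenarios $(T^j,o^j)$ for $j\ge0$. Form $\widetilde T^j$ by keeping each $i\in T^j$ independently with probability $\min\{1,\pi/\pi_i\}$, so that $\mathbb P[i\in\widetilde T^j]=\min\{\pi_i,\pi\}$. Let $K^j=T\cap\widetilde T^j$.

*Part 1 Scenarios Have Small Overlaps* Let $J=\lceil1/(4\pi)\rceil$. Consider the joint action $a$ in which agent $i$ plays $o_i^j$ for the first $j\in\{1,\dots,J\}$ with $i\in\widetilde T^j$. The sets
$$C^j=K^j\setminus(\widetilde T^1\cup\dots\cup\widetilde T^{j-1}),\qquad 1\le j\le J,$$
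are disjoint subsets of $T$, so
$$f(a_T)\ge\max_j|C^j|\ge\frac1t\sum_{j=1}^J|C^j|^2.$$
Given $T$ and $\widetilde T^j$, each member of $K^j$ belongs to $C^j$ with probability at least $1-(J-1)\pi\ge3/4$. Jensen's inequality gives $\mathbb E|C^j|^2\ge\frac9{16}\mathbb E|K^0|^2$. Since $a$ is independent of $T$,
$$\mathbb E|K^0|^2\le\frac{16\,t\rho}{9J}\le8\pi t\rho.\tag{B1}$$

*Part 2 Sampled Actions* Let $D_i$ be the distribution of $o_i$ given $i\in T$. Independently of everything else, draw two actions $\xi_i,\xi_i'\sim D_i$ for each agent, and let $B_i$ be the set formed by $k$ further independent samples from $D_i$. For a fixed set $S$, write $h(i,S)=\mathbb Ef(B_i\mid S)$.

By submodularity, $h(i,\xi_T)$ is at most $k$ times the expected marginal value of $\xi'_i$ given $\xi_{T\cap\{1,\dots,i-1\}}$. After taking expectations, we may replace $\xi_i'$ by $\xi_i$. The sum over $i\in T$ then telescopes, and
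$$\mathbb E\sum_{i\in T}h(i,\xi_T)\le k\,\mathbb Ef(\xi_T)\le k\rho.\tag{B2}$$

Now define
$$Z=\xi_{T^1}\cup\dots\cup\xi_{T^k},\qquad g_i=\mathbb Ef(\xi_i'\mid Z\cup B_i)\in[0,1].$$
Adding the samples of $B_i$ one at a time shows that $\mathbb Eh(i,Z)\ge kg_i$. By subadditivity, $Z$ and $B_T=\bigcup_{i\in T}B_i$ each have expected value at most $k\rho$. The scenario $(T,o)$ is independent of $Z$ and of the sets $B_i$, and $o_i\sim D_i$ given $i\in T$. Therefore
$$\sum_i\pi_ig_i=\mathbb E\sum_{i\in T}f(o_i\mid Z\cup B_i)\ge\mathbb Ef(o_T\mid Z\cup B_T)\ge t-2k\rho\ge\frac{3t}4.\tag{B3}$$

*Part 3 A Lower Estimate* For each $j=0,\dots,k$, select at most one agent of $K^j$, each with probability $1/\max\{b,|K^j|\}$. If agent $i$ is selected, let $Y^j$ be a fresh independent copy of $B_i$. If no agent is selected, let $Y^j=\emptyset$. Given $T$, the sets $Y^0,\dots,Y^k$ are independent and identically distributed, and $Y^0$ is independent of $(Z,Y^1,\dots,Y^k)$.

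The set $Z$ is independent of $K^0$. Using $g_i\le1$ and $|K^0|\,\mathbb 1_{[|K^0|>b]}\le|K^0|^2/b$, we obtain
$$\mathbb Ef(Y^0\mid Z)\ge\frac kb\,\mathbb E\Big[\mathbb 1_{[|K^0|\le b]}\sum_{i\in K^0}g_i\Big]\ge\frac kb\Big(\sum_i\pi_i\min\{\pi_i,\pi\}g_i-\frac{\mathbb E|K^0|^2}{b}\Big).$$
The agents with $\pi_i<\pi$ account for at most $s\pi=t/4$ of the sum in (B3), so the first term in parentheses is at least $\pi t/2$. By (B1), the second is at most $\pi t/4$. Hence
$$\mathbb Ef(Y^0\mid Z)\ge\frac{kp}{4}.\tag{B4}$$

*Part 4 An Upper Estimate* Given $(T^j,\xi)$, each agent $i\in T^j$ is selected in round $j$ with probability at most $\pi_i\min\{1,\pi/\pi_i\}/b\le\pi/b$. Likewise, given $(T,\xi)$, each agent of $T$ is selected with probability at most $\pi/b$. It follows that $\mathbb P[Y^0\ne\emptyset\mid T]\le p$. By (B2), it also follows that both $\mathbb Ef(Y^j\mid\xi_{T^j})$ and $\mathbb Ef(Y^j\mid\xi_T)$ are at most $\pi k\rho/b=pk/\gamma$.

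Let $Y=Y^1\cup\dots\cup Y^k$. Since $\xi_{T^j}\subseteq Z$ for $1\le j\le k$, and $f(Y)\le f(\xi_T)+f(Y\mid\xi_T)$,
$$\mathbb Ef(Y\mid Z)\le\frac{pk^2}\gamma,\qquad \mathbb Ef(Y)\le\rho+\frac{pk^2}\gamma.$$
The expected marginal values of successive independent, identically distributed sets are non-increasing. Conditioning on $T$ therefore gives $\mathbb Ef(Y^0\mid Y)\le\mathbb Ef(Y)/k$. Finally, monotonicity and submodularity give
$$f(Y^0\mid Z)\le\mathbb 1_{[Y^0\ne\emptyset]}\,f(Y\mid Z)+f(Y^0\mid Y).$$
Taking expectations, and using the conditional independence of $Y^0$ and $(Z,Y)$, yields
$$\mathbb Ef(Y^0\mid Z)\le\frac{p^2k^2}\gamma+\frac\rho k+\frac{pk}\gamma.\tag{B5}$$

Combining (B4) with (B5) and dividing by $kp$, we find
$$\frac14\le\frac{pk}\gamma+\frac{128s}{k^2\gamma^2}+\frac1\gamma\le\frac1{1024}+\frac{12800\,s}{\gamma^4}+\frac1{40}.$$
Thus $\gamma^4\le64000\,s$, which proves the claim. $\square$

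The last lemma supplies the failure scenarios for the upper bound.

**Lemma 3** *Let $X$ be a set of size $q\ge16$, let $\Omega=X\times[q^2]$, and put $\kappa=\lceil3\ln q\rceil+7$. There are sets $\Gamma_\omega\subseteq[q^3]$, for $\omega\in\Omega$, such that:*

(i) *for every $g\in[q^3]$ and $y\in X$, exactly one $\beta\in[q^2]$ has $g\in\Gamma_{(y,\beta)}$;*

(ii) *$|\Gamma_\omega|\le\kappa q$ for every $\omega\in\Omega$;*

(iii) *every $J\subseteq\Omega$ with $|J|\le2q$ satisfies*
$$\mathrm{ov}(J):=\sum_{\omega\in J}|\Gamma_\omega|-\Big|\bigcup_{\omega\in J}\Gamma_\omega\Big|\le\kappa|J|.$$

*Proof* Choose the index $\beta$ in (i) uniformly and independently for each pair $(g,y)$. Fix $J$ with $1\le|J|=j\le2q$, and let $d_g$ count the $\omega\in J$ with $g\in\Gamma_\omega$. The variables $d_g$ are independent, and $\mathrm{ov}(J)=\sum_g(d_g-1)^+$.

Each $d_g$ is a sum of independent indicators and has mean $\delta=j/q^2\le1/8$. Hence $\mathbb P[d_g\ge l]\le\delta^l/l!$, and
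$$\mathbb Ee^{(d_g-1)^+}\le1+\sum_{l\ge2}\frac{e^{l-1}\delta^l}{l!}\le1+e\delta^2.$$
It follows that $\mathbb Ee^{\mathrm{ov}(J)}\le\exp(ej^2/q)\le e^{6j}$, so $J$ violates (iii) with probability at most $q^{-3j}e^{-j}$. There are at most $q^{3j}$ sets of size $j$. Thus (iii) fails with probability at most $\sum_{j\ge1}e^{-j}<0.6$.

Each $|\Gamma_\omega|$ is binomial with mean $q$, so $\mathbb Ee^{|\Gamma_\omega|}\le e^{2q}$. Thus (ii) fails with probability at most $q^3e^{(2-\kappa)q}\le e^{-5}$. Some choice therefore satisfies all three properties. $\square$

**Proof of Theorem 2** We prove the two inequalities in (4) in turn.

*Part 1 Lower Bound* By the minimax theorem, there is a probability vector $\lambda$ on $\mathcal H_m$ with
$$\alpha_m(G)=\max_a\sum_H\lambda_H\frac{W(a_H)}{\mathrm{OPT}(H)}.$$
Draw $H$ with probability proportional to $\lambda_H/\mathrm{OPT}(H)$, and put $V=\max_a\mathbb EW(a_H)$. Then $\alpha_m(G)=V/\mathbb E\,\mathrm{OPT}(H)$.

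Let $S$ be the set of agents that are defective with probability greater than $1/2$. Since at most $m$ agents are ever defective, $|S|\le s:=2m$. Applying Lemma 1(i) to an optimum for $N\setminus S$ gives $\mathrm{OPT}(N\setminus S)\le2V$. With $I=H\cap S$, subadditivity gives
$$\mathbb E\,\mathrm{OPT}(H)\le2V+\mathbb E\,\mathrm{OPT}(I).\tag{B6}$$

For each realization of $I$, fix optimal actions $o_I$, with contributions $c_i$. Call $i\in I$ *significant* if $c_i>0$ and $c_i\ge\mathrm{OPT}(I)/(2s)$. Significant agents contribute at least $\mathrm{OPT}(I)/2$ in total. Writing $v_i=\max_{e\in\mathcal A_i}W(\{e\})$, each of them satisfies
$$\frac{v_i}{2s}\le\frac{\mathrm{OPT}(I)}{2s}\le c_i\le v_i\le\mathrm{OPT}(I).\tag{B7}$$
Define the *level* of a significant agent to be $\lfloor\log_2c_i\rfloor$, and let $\Lambda=\lceil\log_2(2s)\rceil+1\le\log_2(16m)$. By (B7), two levels in the same realization differ by less than $\Lambda$. So do two levels of the same agent in different realizations.

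For each residue $j$ modulo $\Lambda$, let $I_j$ be the set of significant agents whose level is congruent to $j$. In any realization, all members of $I_j$ have the same level $\ell$. If $t\le|I_j|<2t$, they contribute at most $4\cdot2^\ell t$ in total. There are at most $\Lambda^2$ pairs consisting of a residue $j$ and a power of two $t\in[1,s]$. Hence some fixed pair $(j,t)$ satisfies
$$\sum_{\ell\equiv j}\mathbb P[\mathcal E_\ell]\,2^\ell t\ge\frac{\mathbb E\,\mathrm{OPT}(I)}{8\Lambda^2},\tag{B8}$$
where $\mathcal E_\ell$ is the event that $t\le|I_j|<2t$ and the members of $I_j$ have level $\ell$.

On $\mathcal E_\ell$, let $T$ consist of the first $t$ members of $I_j$, and let $S_\ell\subseteq S$ be the set of agents that can occur in $T$ on this event. The events $\mathcal E_\ell$ are disjoint. The sets $S_\ell$ are also disjoint, since an agent has at most one level congruent to $j$.

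Condition on an event $\mathcal E_\ell$ of positive probability. By Lemma 1(ii), the function $f=2^{-\ell}W_{2^\ell}$ and the scenario $(T,o_T)$ satisfy the assumptions of Lemma 2. We obtain actions for the agents of $S_\ell$ with
$$\mathbb E[W(a_T)\mid\mathcal E_\ell]\ge\frac{2^\ell t}{40s^{1/4}}.$$
Because the sets $S_\ell$ are disjoint, these choices can be combined into one joint action. By (B8), $\mathbb E\,\mathrm{OPT}(I)\le320\Lambda^2s^{1/4}V$. Substituting in (B6) gives
$$\frac1{\alpha_m(G)}\le2+320\Lambda^2(2m)^{1/4}\le400\,m^{1/4}\log_2^2(16m).$$

*Part 2 Upper Bound* The construction has two layers. Within a group of agents, we use a dense graph built from induced matchings. This is a variant of the geometric construction of Alon, Moitra and Sudakov [1], and it rests on the convexity argument of Behrend [4]. Across groups, we use the truncated matroid construction of Balcan and Harvey [3]. We prove all of the properties that are needed.

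Let $d\ge2$, $X=[2^d]^d$, and $q=|X|=2^{d^2}$. The sumset $X+X$ has at most $R:=2^dq$ elements. Squared distances in $X$ take at most $d4^d$ values, so some value $\mu$ is taken by at least $q^2/(d4^d)$ ordered pairs. Write $u\sim y$ when $\|u-y\|^2=\mu$. Then
$$u\sim y,\quad u\sim y',\quad u'\sim y,\quad u+y'=u'+y\quad\Longrightarrow\quad y=y'.\tag{B9}$$
Indeed, with $v=y'-y$, the vectors $u-y$, $(u-y)-v$ and $(u-y)+v$ have equal length, which forces $v=0$.

There are $q^3$ groups. Group $g$ has a resource $(g,z)$ for each $z\in X+X$, and an agent $(g,u)$ for each $u\in X$ that has a neighbor under $\sim$. For each $y\sim u$, this agent has an action labeled $y$, which selects the resource $(g,u+y)$. There are at most $q^4$ agents.

Take the sets $\Gamma_\omega$ from Lemma 3. For $\omega=(y,\beta)$, define
$$H_\omega=\{(g,u):g\in\Gamma_\omega,\ u\sim y\},\qquad S_\omega=\{(g,u+y):(g,u)\in H_\omega\},$$
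and let $F_\omega$ be the set of all resources of groups in $\Gamma_\omega$ that are not in $S_\omega$. An agent of $H_\omega$ selects a resource in $S_\omega$ if it plays the label $y$. By (B9), it selects a resource in $F_\omega$ if it plays any other label. We now construct a welfare function for which every $S_\omega$ has full value and every $F_\omega$ has little value.

For $J\subseteq\Omega$ and a set of resources $S$, put $F_J=\bigcup_{\omega\in J}F_\omega$ and
$$\psi(J,S)=4\kappa R|J|-\sum_{\omega\in J}|F_\omega|+|F_J\cup S|.$$
Each group has at most $R$ resources, so $\sum_{\omega\in J}|F_\omega|-|F_J|\le R\,\mathrm{ov}(J)$. By Lemma 3(iii),
$$\psi(J,S)\ge3\kappa R|J|+|S\setminus F_J|\qquad\text{for }|J|\le2q.\tag{B10}$$
With $M=3\kappa Rq$, define
$$\mathrm{rk}(S)=\min\Big\{M,\ \min_{|J|\le q}\psi(J,S)\Big\}.$$
This function is integer valued and monotone, vanishes at $\emptyset$, and increases by at most one when a resource is added.

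To check submodularity, consider two sets $S_1$ and $S_2$. If either has value $M$, the inequality follows from monotonicity and $\mathrm{rk}\le M$. Otherwise, let $J_1$ and $J_2$ attain the two minima. The function $\psi$ is jointly submodular, being a modular function plus the size of a union. Thus
$$\mathrm{rk}(S_1)+\mathrm{rk}(S_2)\ge\psi(J_1\cap J_2,S_1\cap S_2)+\psi(J_1\cup J_2,S_1\cup S_2).$$
The first term on the right is at least $\mathrm{rk}(S_1\cap S_2)$. The second is at least $\mathrm{rk}(S_1\cup S_2)$: this holds by definition if $|J_1\cup J_2|\le q$, and otherwise the term is at least $M$ by (B10). Hence $\mathrm{rk}$ is a matroid rank function. Let $W$ assign to each set of actions the rank of the resources it selects.

Taking $J=\{\omega\}$ shows that $\mathrm{rk}(F_\omega)\le4\kappa R$. We claim that $\mathrm{rk}(S_\omega)=|S_\omega|$. By Lemma 3(ii), $|S_\omega|\le\kappa q^2\le M$, and $\psi(\emptyset,S_\omega)=|S_\omega|$. Now let $1\le|J|\le q$. Since $S_\omega\cap F_\omega=\emptyset$, every resource of $S_\omega\cap F_J$ lies in a group that $\omega$ shares with a different member of $J$. There are at most $\mathrm{ov}(J\cup\{\omega\})\le2\kappa|J|$ such groups. Thus $|S_\omega\cap F_J|\le2\kappa R|J|$, and (B10) gives $\psi(J,S_\omega)\ge|S_\omega|$. This proves the claim.

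It follows that $\mathrm{OPT}(H_\omega)\ge|H_\omega|$. By Lemma 3(i),
$$\sum_{\omega\in\Omega}\mathrm{OPT}(H_\omega)\ge q^3\cdot\frac{q^2}{d4^d}.\tag{B11}$$
Next, fix any joint action $a$. For $\omega=(y,\beta)$, the welfare $W(a_{H_\omega})$ is at most $4\kappa R$ plus the number of agents of $H_\omega$ that play the label $y$. By Lemma 3(i), each agent is counted in this way for exactly one $\omega$. Therefore
$$\sum_{\omega\in\Omega}W(a_{H_\omega})\le4\kappa Rq^3+q^4\le5\kappa2^dq^4.\tag{B12}$$

If $q^4\le m$, then every $H_\omega$ omits at most $m$ agents. Averaging (B12) over any distribution $\sigma$ and comparing with (B11) gives
$$\alpha_m\le\frac{5\kappa d\,8^d}{q}.$$
For $m\ge2^{16}$, choose $d=\lfloor\frac12\sqrt{\log_2m}\rfloor$. Then $m^{1/4}2^{-2d-1}\le q\le m^{1/4}$ and $\kappa=O(d^2)$, which yields the upper bound in (4). For smaller $m$, that bound is at least one when $C\ge1$. $\square$

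## Appendix C: Proof of Theorem 3

*Part 1 The Algorithm* Let $k=\lceil m^{1/3}\rceil$ and $v_i=\max_{e\in\mathcal A_i}W(\{e\})$. Let $\Theta$ be the set of numbers $2^j$, $j\in\mathbb Z$, that lie in $[v_i/(16m),\,nv_i]$ for some agent $i$. This set has polynomial size. Evaluating a capped function $W_\theta$ is a submodular minimization, which takes polynomial time [15].

We construct three kinds of *plans*, each of which assigns actions to some of the agents. The second is in the spirit of the square-root bound in [9], and the third resembles the partitioned greedy method of [5].

(a) *Greedy plan.* For each $\theta\in\Theta$, let the agents in turn choose an action of largest marginal value under $W_\theta$. By [7], the resulting joint action satisfies $W_\theta(a^\theta)\ge\frac12\max_aW_\theta(a)$. Keep the one that maximizes $W_\theta(a^\theta)-m\theta$.

(b) *List plan.* Each agent builds a list $B_i$ of $k$ of its own actions, with repetitions allowed. Each entry has the largest marginal value given the earlier entries. The agent plays an independent, uniformly random entry $\xi_i$.

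(c) *Team plans.* There is one plan for each $\theta\in\Theta$ and each power of two $\ell\in[1,4m]$. Agent $i$ is eligible if $\theta\le v_i\le16m\theta$. Begin with an empty team. While some unassigned eligible agent has an action whose marginal value under $W_\theta$, given the current team's actions, is at least $\theta/2$, add that agent with that action. Whenever the team reaches $\ell$ members, begin a new empty team.

Each agent appears in at most $K=O(\log^2m)$ plans. It follows one of them, chosen uniformly and independently. By Lemma 1(i), for every $H$, the expected welfare is at least $1/K$ times that of any single plan. It remains to show that for each $H\in\mathcal H_m$, some plan earns $\Omega(V/(k\log m))$, where $V=\mathrm{OPT}(H)$.

*Part 2 Lower Bound* Let $o_H$ be optimal, with contributions $c_i$. Let $\theta_0$ be the power of two in $(V/(16m),V/(8m)]$. Since $\max_{i\in H}v_i\le V\le n\max_{i\in H}v_i$, we have $\theta_0\in\Theta$.

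Suppose first that the contributions of size at most $\theta_0$ sum to at least $V/2$. Then $W_{\theta_0}(o_H)\ge V/2$ by Lemma 1(ii). Removing one action lowers $W_\theta$ by at most $\theta$, so the greedy plan earns at least
$$\max_{\theta\in\Theta}\big(W_\theta(a^\theta)-m\theta\big)\ge\frac V4-\frac V8=\frac V8.$$

Otherwise, the contributions in $(\theta_0,16m\theta_0)$ sum to at least $V/2$. There are then a power of two $\theta\ge\theta_0$ and a set $T\subseteq H$ of $t$ agents with contributions in $[\theta,2\theta)$ such that
$$\theta t\ge\frac{V}{4\lceil\log_2(16m)\rceil}.$$
We have $t<16m$, and $\theta\le v_i\le16m\theta$ for every $i\in T$, so that $\theta\in\Theta$. Moreover, $W_\theta(o_L)=\theta|L|$ for all $L\subseteq T$. It suffices to find a plan that earns $\Omega(\theta t/k)$.

If $t\le k^2$, we use the list plan. Put $A=\mathbb EW(\xi_T)$ and $\delta_i=\max_{e\in\mathcal A_i}W(e\mid B_i)$. The greedy choice of the list gives $W(B_i)\ge k\delta_i$. For $i\in T$,
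$$\mathbb EW(\xi_i\mid\xi_{T\cap\{1,\dots,i-1\}})\ge\frac1k\,\mathbb EW(B_i\mid\xi_{T\cap\{1,\dots,i-1\}})\ge\delta_i-\frac Ak.$$
Summing over $T$ gives $\sum_{i\in T}\delta_i\le(k+1)A$. Lemma 1(i) gives $W(\bigcup_{i\in T}B_i)\le kA$. Hence
$$\theta t\le W(o_T)\le W\Big(\bigcup_{i\in T}B_i\Big)+\sum_{i\in T}\delta_i\le(2k+1)A.$$

If $t>k^2\ge4$, we use the team plan with this $\theta$ and with $\ell\in(t/8,t/4]$. By Lemma 1(i), any $j$ members of one team have welfare at least $j\theta/2$. Let $L$ be the set of unassigned members of $T$. The last team has fewer than $\ell$ members, and each action in $o_L$ adds less than $\theta/2$ to it under $W_\theta$. Thus $\theta|L|\le\theta\ell+\theta|L|/2$, and so $|L|\le2\ell\le t/2$.

If there are at least $2m/\ell$ full teams, one of them has at least $\ell/2$ working members, and the plan earns at least $\theta\ell/4\ge\theta t/32$. Otherwise there are at most $2m/\ell+1\le6m/\ell$ teams. One of them then contains at least $t\ell/(12m)$ members of $T$, and the plan earns at least
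$$\frac{\theta t\ell}{24m}\ge\frac{\theta t^2}{192m}\ge\frac{\theta t}{192k}.$$
This proves statement (i).

*Part 3 Upper Bound* We use a hidden-set argument of the kind in [17]. By increasing $C$, we may assume that $m\ge8$. Now let $k=\lfloor m^{1/3}\rfloor$, and take $k^3$ agents with $k$ actions each. Place each agent in $H$ independently with probability $1/k$, and independently choose a uniformly random action $o_i$ for each agent. Put $F=\bigcup_{i\in H}(\mathcal A_i\setminus\{o_i\})$ and $\lambda=\ln(kQ)+2$. The functions
$$W^0(S)=\min\{k^2,|S|\},\qquad W^1(S)=\min\big\{k^2,\ |S\setminus F|+\min\{|S\cap F|,\lambda k\}\big\}$$
are monotone submodular.

Fix a set $S$ with $|S|\le k^2$. The variable $\zeta=\sum_{i\in H}|S\cap\mathcal A_i|/k$ is a sum of independent terms in $[0,1]$ and has mean at most one. Hence $\mathbb Ee^\zeta\le e^2$ and $\mathbb P[\zeta>\lambda]\le1/(kQ)$. When $\zeta\le\lambda$, we have $W^1(S)=W^0(S)$. For a larger set $S$, apply this to a fixed subset of size $k^2$ and use monotonicity. Thus every fixed query distinguishes the two functions with probability at most $1/(kQ)$.

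Fix the algorithm's random choices, and let $a^0$ be its output on $W^0$. This output and the queries leading to it do not depend on $(H,o)$. With probability at least $1-1/k$, the output $a$ on $W^1$ equals $a^0$. The expected number of $i\in H$ with $a_i^0=o_i$ is $k$, and $W^1\le k^2$. Therefore
$$\mathbb EW^1(a_H)\le\lambda k+k+\frac{k^2}{k}=(\lambda+2)k.$$
The same bound holds after averaging over the algorithm's random choices. On the other hand, $|H|$ has mean $k^2$ and variance at most $k^2$, so under $W^1$,
$$\mathbb E\,\mathrm{OPT}(H)\ge\mathbb E\min\{|H|,k^2\}\ge k^2-k\ge\frac{k^2}2.$$
Some realization of $(H,o)$ with $\mathrm{OPT}(H)>0$ therefore has efficiency at most $2(\lambda+2)/k$. Since there are at most $m$ agents, $H\in\mathcal H_m$, and statement (ii) follows. $\square$

## References

1. Alon N, Moitra A, Sudakov B (2011) Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253
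2. Awerbuch B, Hajiaghayi MT, Kleinberg R, Leighton T (2005) Online client-server load balancing without global information. In: ACM-SIAM symposium on discrete algorithms
3. Balcan MF, Harvey NJA (2018) Submodular functions: learnability, structure, and optimization. SIAM J Comput 47(3):703–754
4. Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. Proc Natl Acad Sci 32(12):331–332
5. Bogunovic I, Mitrović S, Scarlett J, Cevher V (2017) Robust submodular maximization: a non-uniform partitioning approach. In: International conference on machine learning
6. Ferguson BL, Marden JR (2022) Robust utility design in distributed resource allocation problems with defective agents. Dyn Games Appl. https://doi.org/10.1007/s13235-022-00470-y
7. Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. Math Program Stud 8:73–87
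8. Freund Y, Schapire RE (1999) Adaptive game playing using multiplicative weights. Games Econ Behav 29:79–103
9. Fujii K (2025) The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655
10. Gairing M (2009) Covering games: approximation through non-cooperation. In: Internet and network economics, pp 184–195
11. Grimsman D, Seaton JH, Marden JR, Brown PN (2020) The cost of denied observation in multiagent submodular optimization. In: IEEE conference on decision and control, pp 1666–1671
12. Hill C, Collins B, Brown PN (2026) Randomization to balance performance under nominal and compromised communication. arXiv:2610.31957
13. Orlin JB, Schulz AS, Udwani R (2015) Robust monotone submodular function maximization. arXiv:1507.06616
14. Paccagnan D, Chandan R, Marden JR (2018) Utility design for distributed resource allocation, Part I: characterizing and optimizing the exact price of anarchy. arXiv:1807.01333
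15. Schrijver A (2000) A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J Combin Theory Ser B 80(2):346–355
16. Singh V, Brown PN (2026) Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077
17. Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J Comput 40(6):1715–1737
18. Tzoumas V, Jadbabaie A, Pappas GJ (2019) Robust and adaptive sequential submodular optimization. arXiv:1909.11783
19. Vetta A (2002) Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: IEEE symposium on foundations of computer science, pp 416–425
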